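# The Price of Fairness with Penalties: Tight Bounds on Deposits and Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalty protocols make multi-party computation fair by paying $q$ coins to each honest party whenever the adversary learns the output and withholds it. We determine how much money and how many rounds a general-purpose protocol needs for this guarantee.

Over smart contracts with public state, we characterize exactly which deposits suffice, for every static adversary structure. Against $t\ge n/2$ corruptions among $n$ parties, a *financially fair* protocol must lock $qt/(n-t)$ coins from everybody, and this amount is enough. For $t=n-1$, financial fairness exactly doubles the minimum total capital.

We then take $t=n-1$ and let coins move only through claim-or-refund transactions. If compensation is exactly $q$ and coins cannot be discarded, the round complexity is $\Theta(\log n)$; the best previous protocol takes $\Theta(n)$ rounds. In the same model, financial fairness is impossible for $n\ge13$. If parties may burn coins, it is achievable in constant rounds with twice the optimal deposit.

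The lower bounds are unconditional. The protocols use one-way functions and one call to an unfair MPC.

## I. Introduction

A multi-party computation (MPC) is *cryptographically fair* if the adversary cannot obtain the output while denying it to the honest parties. In general this needs an honest majority [2]. Penalty protocols [3–8] replace that majority with money: the parties lock coins on a blockchain, and an adversary that runs off with the output pays $q$ coins to each of its victims.

Friolo, Massacci, Ngo and Venturi [1] observed that locked money has a cost even when it is returned. They call a protocol *financially fair* if this cost is the same for all honest parties. The Multi-Lock protocol [5] passes their test, at a deposit of $(n-1)q$ per party. The Ladder protocol [4], which needs only simple claim-or-refund transactions, fails it. Its deposits range from $q$ to $(n-1)q$, and it runs for $2n$ rounds. They ask whether such a protocol can be compiled into a financially fair one.

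A comparison of existing protocols cannot tell which of these costs are unavoidable. We therefore ask:

> *How much money, and how much time, does fairness with penalties really require?*

**Our Contribution.** We answer this question in three parts. Each lower bound is proved for one simple function, and so binds every general-purpose protocol. Each protocol computes any function, given one-way functions and an unfair MPC.

*Money.* Consider any deterministic contract with public state. Let $\mathcal H$ be the family of sets that may be the honest set, and let party $i$ have capital $c_i$. We prove that fairness with penalties is achievable if and only if the following holds:

> Every nonempty subfamily of $\mathcal H$ has a member whose joint capital can pay $q$ to each party in the members disjoint from it.

With no capital, this is the classical requirement that any two possible honest sets intersect [2, 12]. Against $n-1$ corruptions, it says that the sorted capitals dominate $0,q,2q,\dots,(n-1)q$. The unequal deposits of the Ladder are thus within $q$ per party of the unique minimal profile. We also find the exact deposit needed for financial fairness, which is $qt/(n-t)$ for a threshold $t\ge n/2$. In particular, the deposit of Multi-Lock is optimal for $t=n-1$.

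*Time.* Suppose that $t=n-1$, that compensation is exactly $q$ as in [4], and that coins move only through claim-or-refund deposits with finite deadlines. We give a protocol with $O(\log n)$ rounds. We also prove that more than $\frac12\log_2(n/2)$ rounds of claims are necessary, whatever the deposits and the off-chain communication.

*Compiling the Ladder.* In that same model, no secure protocol is financially fair once $n\ge13$. Hence the compiler asked for in [1] cannot stay within the model. It is enough, however, to let parties burn coins. We then obtain a financially fair protocol with eight on-chain rounds and a deposit of $2(n-1)q$ per party.

**Table I. Penalty protocols.** The last row tolerates $t\ge n/2$ corruptions, and the others $n-1$. CR stands for claim-or-refund.

| Protocol | Escrow | Rounds | Largest capital | Financially fair |
|---|---|---|---|---|
| Ladder [4] | CR | $\Theta(n)$ | $(n-1)q$ | no |
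| [7], unequal compensation | CR | $O(1)$ | $\Theta(n^2)q$ | no |
| Multi-Lock [5] | atomic lock | $O(1)$ | $(n-1)q$ | yes |
| Halving (§IV-C) | CR | $O(\log n)$, optimal | $O(n^2\log n)q$ | no |
| Mesh (§IV-D) | CR and burning | $O(1)$ | $2(n-1)q$ | yes |
| Phased Lock (§IV-B) | public contract | $O(1)$ | $qt/(n-t)$, optimal | yes |

**Implications for Practice.** In the 55-party trading scenario of [1], no public contract can bring a financially fair deposit below $54q$ if only one party is assumed honest. If five parties are assumed honest, the optimum drops to $10q$.

**Relation to Earlier Work.** Kumaresan and Bentov [5] asked for a penalty protocol with constant rounds and linearly many transactions. Nakai and Shinagawa [7] gave two, both with quadratic deposits. One allows unequal compensation, and the other uses a stronger transaction. Our round bound shows that some departure from plain claim-or-refund with exact compensation is necessary. Both of our claim-or-refund protocols borrow a device from [7]: one party takes coins from another, who recovers them by revealing a share.

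Our capital bound starts from the critical-round argument of [2, 11]. The matching protocol uses replicated and threshold sharing [13, 14], and releases summands in stages as in [15]. Threshold sharing was combined with penalties in [1, 6] in order to guarantee output against few corruptions.

Deposits can be avoided for particular tasks such as lotteries [9]. They can also be avoided outside our model, by combining a ledger that certifies publication with witness encryption or trusted hardware [10]. Bounds on deposits that deter rational coalitions, such as [17], concern a different guarantee. We know of no earlier tight bounds on the capital or the rounds of general penalty protocols.

**Summary of Results.** Sections II and III give the definitions. Section IV presents the protocols (Theorems 1–3). Section V proves the capital bounds (Theorem 4), and Section VI the limits of claim-or-refund (Theorems 5 and 6).

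## II. Security Model

### A. Parties and Contracts

The parties $P_1,\dots,P_n$ interact in synchronous rounds over private channels. We fix $n\ge2$ and $q>0$, and let the security parameter $\lambda$ grow. The adversary is efficient, rushing and static.

The honest set belongs to a nonempty family $\mathcal H$ of nonempty subsets of $[n]$ that is closed under taking supersets. Threshold $t$ means $\mathcal H=\{H:|H|\ge n-t\}$.

In any round, a group of two or more parties may *call* an ideal evaluation of a function with abort. The corrupted participants see their outputs first, and may then make the call return $\bot$ to the others. Any randomness of the function is supplied jointly by the participants. Such calls can be implemented from oblivious transfer [16]. Our lower bounds also allow any efficient trusted setup that is independent of the inputs, such as precomputed oblivious transfers.

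Coins are divisible, and they move only through a **public contract**. This is an efficient deterministic machine whose code, state and incoming messages are visible to everybody. It starts without coins and cannot create any. It also serves as a broadcast channel. This is the escrow functionality of [1], restricted to keep no secrets.

The **claim-or-refund** contract $\mathcal F^*_{\sf CR}$ [4] is one example. A deposit names a receiver, a value, a predicate and a finite deadline $\tau$. In a later round, no later than $\tau$, the receiver may take the coins by publishing a witness for the predicate. Otherwise the coins return to the sender in round $\tau+1$. Our results also hold if claims are accepted only in round $\tau$.

This contract does not let a party destroy coins or force them on somebody else. We say *with burning* when parties may also destroy coins.

### B. Cryptographic Fairness with Penalties

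The *position* $L_i(r)$ of $P_i$ is the amount it has paid to the contract in rounds $1,\dots,r$, minus the amount it has received. All transactions are settled by some round $R=\mathrm{poly}(\lambda)$. The *gain* of $P_i$ is $-L_i(R)$.

We consider efficient functions $f$ with a common output $y$; private outputs reduce to this case by masking. Following [4], the functionality $\mathcal F^*_f$ collects the inputs and offers the simulator $\mathsf S$ three options. Here $H$ is the honest set.

- **Cancel.** Nobody learns $y$. The simulator pays $q$ to each member of a subset of $H$ of its choice, possibly empty.
- **Deliver.** Everybody learns $y$, including $\mathsf S$, and no coins move.
- **Peek.** The simulator pledges $q|H|$ coins and learns $y$. If it then aborts, each honest party receives $\bot$ and $q$ coins. If it continues, the honest parties receive $y$, a subset of its choice receives $q$ each, and the rest of the pledge is returned.

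A protocol *computes $f$ with penalties* if it realizes $\mathcal F_f^*$ for every $H\in\mathcal H$ and delivers the output when everybody is honest. Our protocols have straight-line (UC) simulators that spend only the adversary's coins. Our lower bounds need only stand-alone security.

Some of the lower bounds hold for a weaker requirement. With **cap** $C\ge1$, the simulator may pay each honest party any amount in $[0,Cq]$, and must pay at least $q$ if it aborts after peeking. A protocol for $\mathcal F^*_f$ has cap 1. The non-equivalent penalties of [7] have cap $\infty$.

## III. Financial Fairness and Capital

For a discount function $\eta$ with values in $[0,1]$, the net present cost of participation of $P_i$ is
$$\chi_i=\sum_r\big(L_i(r)-L_i(r-1)\big)\,\eta(r).$$

**Definition 1 (Financial fairness [1]).** A protocol is *financially fair* if, against every adversary, $\chi_i=\chi_j$ for all honest $P_i,P_j$ and all $\eta$.

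Unlike [1], we consider efficient adversaries and allow a negligible failure probability. Taking $\eta$ to be the indicator of the first $r$ rounds shows that financial fairness means $L_i(r)=L_j(r)$ for every $r$. In particular, all honest gains are equal.

**Definition 2 (Capital).** A protocol *runs on capital* $c=(c_1,\dots,c_n)\ge0$ if $L_i(r)\le c_i$ for all $r$ whenever $P_i$ is honest.

Write $c(A)=\sum_{i\in A}c_i$. For a family $\mathcal G$ of sets, let
$$N_{\mathcal G}(A)=\bigcup\{H\in\mathcal G: H\cap A=\emptyset\}.$$

**Definition 3 (Solvency).** The vector $c$ is *solvent* for $\mathcal H$ if every nonempty $\mathcal G\subseteq\mathcal H$ has a member $A$ with $c(A)\ge q\,|N_{\mathcal G}(A)|$.

If any two members of $\mathcal H$ intersect, then $c=0$ is solvent. Otherwise, define
$$\mu=\min_{H,H'\in\mathcal H,\ H\cap H'=\emptyset}\max(|H|,|H'|),\qquad D(\mathcal H)=q\,\frac{n-\mu}{\mu}.$$
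For a threshold $t\ge n/2$, we have $\mu=n-t$ and $D(\mathcal H)=qt/(n-t)$.

## IV. Penalty Protocols

### A. A Common Blueprint

As in [4], each protocol starts in round 0 with a call to an unfair *dealer*. If the call aborts, everybody outputs $\bot$. Otherwise, the dealer computes $y$, shares it with a linear secret sharing scheme over a finite field, and samples a signature key pair.

Each party receives the verification key and its own shares, signed together with their labels. It may also receive *tickets*, which are signed labels that carry no data. A share or ticket is *public* once it has appeared in a message to the contract.

Predicates only verify signatures, and the decisions of honest parties never depend on the values of shares. By unforgeability, we may assume that the adversary presents only shares and tickets that were dealt to it or published by honest parties.

The **critical round** is the first round in which the corrupted parties' shares, together with those published by honest parties, determine $y$. Until then these shares are independent of $y$, by linearity. In our protocols the corrupted shares alone never determine $y$.

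**Lemma 1.** *A protocol of this form realizes $\mathcal F_f^*$ if the following hold for every $H\in\mathcal H$ and every adversary.*

*(a) The honest parties all output $y$ or all output $\bot$, and each gains $0$ or $q$. They output $\bot$ if there is no critical round.*

*(b) At the start of the critical round, one can efficiently identify one of the following as true.*

- *(b1) In every continuation, the honest parties output $y$ and gain $0$.*
- *(b2) In every continuation, they output $y$ or all gain $q$. Moreover, the total position of the corrupted parties stays at least $q|H|$ until the honest outputs and gains are decided.*

*Proof.* The simulator emulates the dealer, the contract and the honest parties. It records the corrupted inputs and deals shares of $0$. If no critical round occurs, it cancels and pays the emulated gains.

At the critical round, it delivers in case (b1) and peeks in case (b2), and so learns $y$. It resamples the unpublished honest shares, conditioned on $y$ and on the shares the adversary has seen, and signs them. This is efficient by linearity. After a peek, it continues or aborts as soon as the emulated outcome is decided. Barring forgeries, the adversary's view and the honest outputs and gains have exactly their real distribution.

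It remains to check that the simulator can make its payments. Its funds, pledge included, equal the total position of the corrupted parties. If the adversary fell silent, this position could only decrease. By conservation of coins, it would end at no less than the total honest gain. So the position is always nonnegative, and it covers the honest gains once they are decided. The pledge is covered by (b2). ∎

### B. The Phased Lock Protocol

Let $\mathcal B_1,\dots,\mathcal B_K$ be nonempty families of nonempty subsets of $[n]$, each closed under supersets. The members of $\mathcal B_k$ are the sets that can block phase $k$.

The dealer writes $y=y_1+\dots+y_K$ at random. It splits $y_k$ into random summands, one for each minimal set of $\mathcal B_k$, and gives each summand to all members of its set. The shares held outside a set $A$ then determine $y_k$ if and only if $A\notin\mathcal B_k$. When $\mathcal B_k$ consists of all sets of size at least $\mu$, Shamir sharing with threshold $n-\mu+1$ has the same property, and we use it instead.

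Assume that each $H\in\mathcal H$ lies in some $\mathcal B_k$, and let $k(H)$ be the largest such $k$. Put
$$V_k(A)=\bigcup\{H\in\mathcal H: H\cap A=\emptyset,\ k(H)\le k\}.$$
We require
$$c(A)\ge q\,|V_k(A)|\quad\text{for all $k$ and all } A\in\mathcal B_k.\tag{1}$$

The protocol runs as follows.

1. Each $P_i$ sends $c_i$ coins and the verification key to the contract. If a deposit is missing or the keys differ, the contract refunds everybody and the parties output $\bot$.
2. For $k=1,\dots,K$, everybody publishes its shares of $y_k$. Let $A$ be the set of parties that fail to do so. If $A\in\mathcal B_k$, the phases stop and the parties output $\bot$. The contract then credits $q$ to each member of $V_k(A)$, drawing proportionally on the deposits of $A$.
3. In a fixed final round, the contract pays out all balances. If no phase was blocked, the parties output $y$.

**Lemma 2.** *Under (1), Phased Lock computes $f$ with penalties on capital $c$.*

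*Proof.* An honest party never belongs to $A$, so (a) holds. The adversary's shares determine $y_k$ exactly when $H\notin\mathcal B_k$. Hence the critical round is phase $k(H)$.

Let $I=[n]\setminus H$. If $I\notin\mathcal B_k$ for all $k\ge k(H)$, then no remaining phase can be blocked, and (b1) holds.

Otherwise $I\in\mathcal B_k$ for some $k\ge k(H)$. Then $H\subseteq V_k(I)$, so (1) gives $c(I)\ge q|H|$, and these coins stay locked until the final round. Furthermore, if a set $A$ blocks any phase $k'\ge k(H)$, then $H\subseteq V_{k'}(A)$, and every honest party gains $q$. Thus (b2) holds. ∎

**Theorem 1.** *Assume one-way functions, and let $f$ be any function.*

1. *If $c$ is solvent for $\mathcal H$, some protocol over a public contract computes $f$ with penalties on capital $c$.*
2. *If $\mathcal H$ has two disjoint members, there is such a protocol that is financially fair, takes $O(1)$ rounds, and runs on capital $D(\mathcal H)$ per party.*

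*Proof.* For the first part, apply Definition 3 to $\mathcal H$, remove the member it provides, and repeat. List the sets in reverse order of removal as $H_1,\dots,H_K$. Then
$$c(H_k)\ge q\,|N_{\{H_1,\dots,H_k\}}(H_k)|.$$
Let $\mathcal B_k$ consist of the supersets of $H_k$. Since $k(H_l)\ge l$ for each $l$, every $A\in\mathcal B_k$ satisfies $V_k(A)\subseteq N_{\{H_1,\dots,H_k\}}(H_k)$. As $c(A)\ge c(H_k)$, condition (1) follows.

For the second part, call a member of $\mathcal H$ *small* if its size is less than $\mu$. By the definition of $\mu$, any two small sets intersect. Let $\mathcal B_1$ consist of the supersets of small sets, and omit this phase if there are none. Let $\mathcal B_2$ consist of all sets of size at least $\mu$.

Only small sets have $k(H)=1$, so $V_1(A)=\emptyset$ for all $A\in\mathcal B_1$. For $A\in\mathcal B_2$,
$$c(A)\ge\mu D(\mathcal H)=q(n-\mu)\ge q(n-|A|).$$
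So (1) holds. All honest parties deposit the same amount in the same round, and all are paid in the same round. They all gain $q$ if phase 2 is blocked, and they all gain $0$ otherwise. ∎

These protocols may have size exponential in $n$. For a threshold, the financially fair one uses a single Shamir sharing and has size polynomial in $n$.

### C. The Halving Protocol

For the rest of this section, $t=n-1$ and amounts are in units of $q$. The dealer gives $P_i$ an additive share $\sigma_i$ of $y$. A party outputs $y$ if all $n$ shares are public by the last deadline, and $\bot$ otherwise. We call $P_n$ the *hub* and the other parties *leaves*.

The hub first advances one coin to each leaf. It then repeatedly shifts its debt onto leaves that have not revealed their shares, and a leaf can shift it back only by revealing. The hub keeps half of the remaining leaves in reserve, so that it can recall their advances if it has to give up.

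Let $\Lambda=\lceil\log_{6/5}n\rceil+\lceil\log_{4/3}n\rceil$ and $\tau=2\Lambda+4$. Below, $j$ ranges over the leaves, $\ell$ over $[\Lambda]$, and $v$ over the powers of two $1,2,4,\dots$ below $n$. Leaf $j$ holds a ticket $z_j$. The hub holds tickets $a_j$, $b_j$ and $e_{j\ell v}$.

| Deposit | From → to | Value | Witness | Deadline |
|---|---|---|---|---|
| advance | hub → $j$ | 1 | $z_j$ | 3 |
| charge $(\ell,v)$ | $j$ → hub | $v$ | $z_j,a_j,e_{j\ell v}$ | $2\ell+2$ |
| return $(\ell,v)$ | hub → $j$ | $v$ | $e_{j\ell v},\sigma_j$ | $2\ell+3$ |
| recall | $j$ → hub | 1 | $z_j,b_j$ | $\tau$ |
| appeal | hub → $j$ | 1 | $a_j,b_j$ | $\tau+1$ |
| roof | $j$ → hub | 1 | $\sigma_1,\dots,\sigma_n$ | $\tau+2$ |

Each party also makes an unclaimable deposit of $n-1$ coins with deadline $\tau+2$. Its only purpose is to fund the simulator's pledge.

All deposits except the advances are made in round 1. If none is missing, the hub deposits the advances in round 2. Honest parties always claim at the deadline.

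*A leaf* claims its advance if all deposits are in place. It claims a return whenever the matching charge was claimed. It claims its appeal if its recall and at least one of its charges were claimed.

*The hub*, if some advance is not claimed, claims the recalls of those that were and does nothing else. Otherwise it sets its debt to $T=n-1$ and lets $M=[n-1]$. It repeats the following steps, for $\ell=1,2,\dots$, as long as $M\ne\emptyset$ and $T\ge s:=\max(1,\lfloor|M|/2\rfloor)$.

1. Divide $T$ into $s$ integers as evenly as possible. Take these amounts from the first $s$ members of $M$, by claiming charges $(\ell,v)$ according to the binary expansions.
2. Remove from $M$ every leaf that claims a return in the next round. Set $T$ to the total value of these returns.

If the loop ends with $M=\emptyset$, the hub claims $T$ roofs. Otherwise it claims the recalls of the last $T$ members of $M$.

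**Theorem 2.** *Assume one-way functions. For every $f$, Halving computes $f$ with penalties against $n-1$ corruptions over $\mathcal F^*_{\sf CR}$. It uses $O(\log n)$ rounds and $O(n\log^2n)$ deposits.*

*Proof.* **Termination.** In each iteration $s\ge|M|/3$, and each charged leaf pays at least $\lfloor T/s\rfloor\ge T/(2s)$. If at least half of the charged leaves claim a return, then $|M|$ falls to at most $5/6$ of its value. Otherwise $T$ falls to at most $3/4$ of its value. Both are integers below $n$ that never increase, so there are at most $\Lambda$ iterations.

**An honest hub gains 0.** This is clear if it does not enter the loop. In the loop, a return can be claimed only after the matching charge, so $T$ is always the hub's debt.

The last $\lfloor|M|/2\rfloor$ members of $M$ have never been charged. Indeed, an iteration neither charges nor removes these members, and $|M|$ does not grow.

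If the loop ends with $M\neq\emptyset$, then $T\le\lfloor|M|/2\rfloor$. The hub therefore recalls only leaves whose $a_j$ is still secret, and they cannot appeal. If it ends with $M=\emptyset$, the hub knows all shares. Also $T\ge1$, since the last iteration had a return. The roofs then clear the debt and publish all shares.

**An honest leaf gains 0 or 1.** If it does not claim its advance, then $z_j$ and $\sigma_j$ stay secret and it gains 0. Otherwise it receives one coin, and every charge is cancelled by its return. There are two cases.

- If it is never charged, $\sigma_j$ stays secret. It can lose only the recall.
- If it is charged, any recall is cancelled by the appeal. It gains 1 unless its roof is claimed, in which case it gains 0 and all shares are public.

This proves (a). If everybody is honest, then $T=n-1$ throughout, all roofs are claimed, and (b1) holds.

Suppose instead that somebody is corrupted and the critical round occurs. An honest hub publishes $\sigma_n$ only together with all other shares, so everybody obtains $y$. If the hub is corrupted, every honest party is a leaf that has been charged, so all obtain $y$ or all gain 1. Apart from its unclaimable deposits, the adversary's position is nonnegative, as in the proof of Lemma 1. Those deposits add at least $n-1\ge|H|$. Thus (b2) holds. ∎

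### D. The Mesh Protocol

In [7], one aggregator takes about $n$ coins from each leaf, which is why it needs quadratic capital. We spread this role out, so that every leaf takes one coin from every other leaf.

Each $P_i$ holds a ticket $z_i$, and each leaf $k$ holds a further ticket $e_k$. Write $Z=(z_1,\dots,z_n)$. In round 1 the parties make the following deposits of one coin each. The indices range over the leaves, with $j\ne k$ in rows B and B′.

| Deposit | From → to | Witness | Deadline |
|---|---|---|---|
| A | $k$ → hub | $Z$ | 3 |
| B | $j$ → $k$ | $Z,e_k$ | 4 |
| B′ | $k$ → $j$ | $Z,e_k,\sigma_j$ | 5 |
| C | hub → $j$ | $Z,\sigma_j$ | 5 |
| A′ | hub → $k$ | $Z,\sigma_1,\dots,\sigma_{n-1}$ | 6 |
| C′ | $j$ → hub | $Z,\sigma_1,\dots,\sigma_n$ | 7 |

Every party, including the hub, deposits exactly $2(n-1)$ coins. The run has *started* if $Z$ is public by the end of round 4.

- **Round 2.** If all deposits are in place, each leaf $k$ publishes $z_k$.
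- **Round 3.** If all deposits are in place and $z_1,\dots,z_{n-1}$ are public, the hub claims every A.
- **Round 4.** A leaf whose A was claimed claims every B addressed to it.
- **Round 5.** If the run has started, each leaf claims its C. For each of its own B deposits that was claimed, it claims the matching B′.
- **Round 6.** A leaf whose A was claimed claims its A′ if all the leaves' shares are public.
- **Round 7.** If the run has started and all the leaves' shares are public, the hub claims every C′.

Let $g=1$ if the run has started but some share is not public after round 7, and let $g=0$ otherwise. Everybody can read $g$ from the ledger.

A party knows at the start of each round what it will receive in that round. Before round 8, it locks this amount again in the same round, in an unclaimable deposit with deadline 7. In round 8 it burns whatever it has gained in excess of $g$.

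**Theorem 3.** *Assume one-way functions. For every $f$, Mesh computes $f$ with penalties against $n-1$ corruptions over $\mathcal F^*_{\sf CR}$ with burning. It is financially fair, takes eight rounds after the dealer, and runs on capital $2(n-1)q$ per party.*

*Proof.* We first show that each honest party has gained at least $g$ before burning.

Suppose the run has not started. Then no A or B is claimed, and no honest party publishes a share or a ticket $e_k$. An honest hub also keeps $z_n$ secret. So no honest deposit is claimed, and all honest gains are 0.

Suppose the run has started. Some honest party has then published its $z_i$, so all deposits are in place. For an honest leaf $k$, we split its transactions into two groups.

- *Its A and A′, the B deposits to it, and the B′ deposits from it.* If its A is not claimed, then $e_k$ stays secret and this group contributes 0. Otherwise the leaf loses one coin and collects every B. If some B′ is not claimed, it keeps the corresponding coin. If all are claimed, every leaf's share is public after round 5, and it collects A′. In each case the contribution is nonnegative.
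- *The B deposits from it, the B′ deposits to it, and its C and C′.* Each claimed B is cancelled by its B′. The leaf collects C, and it loses C′ only if all shares become public. The contribution is at least $g$.

An honest hub collects $n-1$ coins in round 3. If all the leaves' shares are public after round 6, it collects $n-1$ more and loses at most $2(n-1)$; in this case $g=0$. Otherwise no A′ and at most $n-2$ of the C deposits are claimed, so it gains at least 1.

Consequently, every honest party has position $2(n-1)$ in rounds 1 to 7 and $-g$ in round 8. This proves financial fairness and condition (a).

For (b), note that a critical round occurs only in a run that has started. If all corrupted shares are already public, then (b1) holds. Otherwise the honest parties will obtain $y$ or all gain 1. Until this is decided, silence by the adversary would make each of them gain 1. So the adversary's position is at least $|H|$, and (b2) holds. ∎

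## V. Lower Bounds on Capital

### A. A Hard Function and a Family of Attacks

All our lower bounds concern authenticated reconstruction, denoted $f_{\sf rec}$. Work over $\mathrm{GF}(2^\lambda)$. Party $P_i$ holds a uniform element $s_i$. For each ordered pair $i\ne j$, party $P_j$ holds a uniform key $(\alpha_{ij},\beta_{ij})$, and $P_i$ holds the tag $\alpha_{ij}s_i+\beta_{ij}$.

The function returns the sum of the submitted $s_i$ if all tags verify, and $\mathsf{fail}$ otherwise. From now on, $y$ denotes the sum of the true $s_i$. The inputs of any proper subset of the parties are independent of $y$.

**Lemma 3.** *Let a protocol compute $f_{\sf rec}$ with penalties and cap $C$. Consider an adversary with honest set in $\mathcal H$ that outputs a list of polynomially many values. Except with negligible probability:*

1. *Every honest gain lies in $[0,Cq]$. For $\mathcal F_f^*$, it lies in $\{0,q\}$.*
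2. *If $y$ is on the list, every honest party outputs $y$ or gains at least $q$.*

*Proof.* A distinguisher can test both events, so it suffices to consider the ideal world. There the first item is immediate.

If the simulator changes some $s_j$, it passes an honest party's check with probability at most $2^{-\lambda}$. So we may assume that the function's value is $y$ or $\mathsf{fail}$. The list that the simulator would produce if any request for the output were answered by $\mathsf{fail}$ is independent of $y$. That list contains $y$ with negligible probability. Hence, if $y$ is on the actual list, the simulator received $y$ by delivering or peeking. Both options give the second item. ∎

Let $\omega$ consist of the inputs, the setup and all random tapes. We compare many executions on the same $\omega$.

A **filter** is an efficient rule that decides which messages are shown to which parties, and which calls return $\bot$ to all their participants. It may depend on the round and on the contract messages sent up to and including that round. A party always sees its own messages.

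In a *filtered execution*, every party runs its prescribed code. Each has its own copy of the contract, called its *ledger*, which processes the messages that this party sees. Its gain is measured on that ledger. To *mute* a party in a round is to hide its messages from everybody else and to abort the calls involving it.

A set $H$ is **coherent** for a filter if its members receive all of each other's messages, they see the same contract messages, and no call within $H$ is aborted. A single party is always coherent.

**Lemma 4.** *If $H\in\mathcal H$ is coherent for a filter, then some adversary corrupting $[n]\setminus H$ gives the members of $H$ exactly their views and gains in the filtered execution, for every $\omega$.*

*Proof.* The adversary runs the other parties and their ledgers internally. It really sends only those of their messages that the filter shows to $H$, so the real contract is the common ledger of $H$. In each call, it submits the prescribed inputs, records the outputs of the corrupted participants, and then aborts if the filter says so. ∎

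Each proof below applies Lemma 3, and financial fairness where it is assumed, to polynomially many such adversaries. By a union bound, all but a negligible fraction of the $\omega$ are *good* in the following sense:

- all these conclusions hold at once;
- the all-honest execution outputs $y$;
- in each execution considered where some party is muted throughout, no other party outputs $y$.

The last item holds because the other parties' views are then independent of $y$. In each proof we take $\lambda$ large and fix a good $\omega$.

### B. The Capital That Is Necessary

Let $E(A,r)$ be the execution in which the members of $A$ are muted from round $r$ on. In this subsection, $L_i$ refers to the all-honest execution.

**Lemma 5.** *Let $\mathcal G\subseteq\mathcal H$ be nonempty, with each member disjoint from some other member. There are $A\in\mathcal G$ and $r$ such that, in $E(A,r)$:*

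1. *every party in $N_{\mathcal G}(A)$ gains at least $q$;*
2. *the gains outside $A$ are nonnegative and sum to at most $\sum_{i\in A}L_i(r-1)$.*

*Proof.* Let $X(A,r)$ be the statement that some party outside $A$ outputs $y$ in $E(A,r)$. For each $A\in\mathcal G$, the statement $X(A,1)$ is false and $X(A,R+1)$ is true. Take the least $r\ge1$ such that $X(H,r+1)$ holds for all $H\in\mathcal G$. Then $X(A,r)$ fails for some $A\in\mathcal G$.

Let $H\in\mathcal G$ be disjoint from $A$. It is coherent for $E(A,r)$. The adversary of Lemma 4 sees the messages that $H$ sends in round $r$ to the other parties and to the contract. It also sees the corrupted parties' outputs from the calls of round $r$. All of these are as in the all-honest execution.

This adversary can therefore compute the states that the contract and all parties outside $H$ would have after an honest round $r$. From these states it runs $E(H,r+1)$ internally and lists the outputs. Its list contains $y$. Yet no member of $H$ outputs $y$ in $E(A,r)$. By Lemma 3, each of them gains at least $q$.

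The set $[n]\setminus A$ is also coherent, and it lies in $\mathcal H$ because it contains a member of $\mathcal G$. So its gains are nonnegative. On its ledger, the parties in $A$ pay nothing after round $r-1$, and the contract creates no coins. This bounds the sum. ∎

**Theorem 4.** *Let a protocol over any public contract compute $f_{\sf rec}$ with penalties, with any cap $C\le\infty$.*

1. *If it runs on capital $c$, even just in all-honest executions, then $c$ is solvent for $\mathcal H$.*
2. *Suppose it is financially fair and $\mathcal H$ has two disjoint members. Then, except with negligible probability, the all-honest execution has a round in which every party's position is at least $D(\mathcal H)$.*

*Proof.* Let $\mathcal G\subseteq\mathcal H$ be nonempty. If some member $A$ meets all the others, then $N_{\mathcal G}(A)=\emptyset$ and there is nothing to prove. Otherwise Lemma 5 gives a member $A$ with
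$$q\,|N_{\mathcal G}(A)|\le\sum_{i\in A}L_i(r-1)\le c(A).$$

For the second part, apply Lemma 5 to two disjoint members of $\mathcal H$ of size at most $\mu$. Some party outside $A$ gains at least $q$ in $E(A,r)$. Financial fairness, with honest set $[n]\setminus A$, implies that all $n-|A|$ of them do.

Financial fairness in the all-honest execution implies that the positions $L_i(r-1)$ have a common value $L$. Hence $|A|\,L\ge q(n-|A|)$. Since $|A|\le\mu$, we obtain $L\ge D(\mathcal H)$. ∎

This also bounds the cost of participation. In an all-honest run of a financially fair protocol, the common position $L(r)$ is nonnegative and ends at 0. For nonincreasing $\eta$, summation by parts gives
$$\chi_i=\sum_{r<R} L(r)\big(\eta(r)-\eta(r+1)\big)\ \ge\ D(\mathcal H)\cdot\min_{r<R}\big(\eta(r)-\eta(r+1)\big).$$
So every party forgoes at least one round of interest on $D(\mathcal H)$. The protocol of Theorem 1 locks exactly this amount for a constant number of rounds.

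**Corollary 1.** *Assume one-way functions, let $t=n-1$, and let $c_1\le\dots\le c_n$. Every function can be computed with penalties over a public contract on capital $c$ if and only if $c_k\ge(k-1)q$ for all $k$. The least total capital is $\binom n2q$ in general, and $2\binom n2q$ under financial fairness.*

*Proof.* By Theorems 1 and 4, it suffices to decide solvency. The family $\{\{1\},\dots,\{k\}\}$ forces $c_k\ge(k-1)q$. Conversely, given $\mathcal G$, let $k$ be the largest index occurring in its members, and let $A\in\mathcal G$ contain $k$. Then $N_{\mathcal G}(A)\subseteq[k-1]$ and $c(A)\ge(k-1)q$. Finally, $D(\mathcal H)=(n-1)q$. ∎

## VI. The Limits of Claim-or-Refund

In this section $t=n-1$, the contract is $\mathcal F^*_{\sf CR}$ without burning, and $q=1$. The protocol computes $f_{\sf rec}$ with a finite cap $C$.

We may assume that a party submits only transactions that are valid on its own ledger, since it can broadcast anything else as plain data. We ignore deposits from a party to itself, which do not affect gains.

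### A. Room and Lost Claims

In a filtered execution, define the **room** of $P_i$ after round $r$, on its own ledger, as
$$u_i(r)=C-(\text{value claimed by }P_i)+(\text{value claimed from }P_i).$$
Every unclaimed deposit is refunded, so the gain of $P_i$ is $C-u_i(R)$.

A claim is **lost** if the filter hides it from the depositor. Let $\Delta(r)$ be the total value lost in rounds up to $r$. A claim that is not lost is valid on the depositor's ledger too, so it moves room from the claimant to the depositor. A lost claim only reduces the claimant's room. Therefore
$$\sum_i u_i(r)=Cn-\Delta(r),\qquad \sum_i\mathrm{gain}_i=\Delta(R).\tag{2}$$

Each single party is a coherent honest set. So Lemma 3 applies to *every* party, including the muted ones.

**Lemma 6.** *The claims of $P_i$ in round $r$ have total value at most $u_i(r-1)$. In particular, rooms are nonnegative.*

*Proof.* Change the filter so that, from round $r$ on, $P_i$ sees nothing from the others and its calls abort. It makes the same claims in round $r$, of total value $v$ say, and nothing more is claimed from it. Its gain is then at least $C-u_i(r-1)+v$. By Lemma 3, this gain is at most $C$. ∎

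### B. Logarithmically Many Rounds Are Necessary

**Theorem 5.** *Let a protocol compute $f_{\sf rec}$ with penalties against $n-1$ corruptions over $\mathcal F^*_{\sf CR}$ without burning. Suppose honest parties make claims only in $\rho\ge1$ rounds fixed in advance. There may be polynomially many other rounds.*

1. *With cap 1, and in particular for $\mathcal F^*_f$, we have $n<2\cdot4^\rho$.*
2. *With an integer cap $C$, we have $n<4\rho\,(4C\rho^2)^\rho$.*

The first part matches Theorem 2 up to a constant factor. The second shows that a constant-round protocol must allow compensations as large as $\Omega(n^{1/\rho})\,q$.

The attack mutes each party just as it gives up its contribution to the output. From then on that party is owed a coin, although the others still lack its contribution. In each round of claims, we release the muted parties whose claims would be too expensive to lose. If there are too few such rounds, some party ends up unpaid.

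*Proof.* A *pattern* is a filter that mutes each party during one interval of rounds, possibly empty, and does nothing else. Since $n$ is fixed, there are polynomially many patterns.

Given a pattern $\Sigma$ and $0\le r\le R$, say that $P_i$ is **exposed in round $r$** if some pattern $\Sigma'$ has the following three properties:

- it agrees with $\Sigma$ in the rounds before $r$;
- it mutes $P_i$ in all rounds after $r$;
- it makes some party other than $P_i$ output $y$.

Let $W_r$ be the set of parties not exposed in any of the rounds $0,\dots,r$. Since $\omega$ is good, $W_0=[n]$. Both $W_r$ and the claims made in round $r$ depend only on what $\Sigma$ does before round $r$.

*Exposed parties must be paid.* We claim that under $\Sigma$, each $P_i$ with $i\notin W_R$ outputs $y$ or gains at least 1. Consider the adversary of Lemma 4 for $\Sigma$ and the honest set $\{i\}$.

Take any $r$ and any $\Sigma'$ with the first two properties. Through round $r$, the messages and call inputs of $P_i$ are the same under $\Sigma'$ as under $\Sigma$. The adversary has seen these messages and has recorded the other participants' outputs from the calls. After round $r$, the pattern $\Sigma'$ mutes $P_i$. So the adversary can compute all other parties' outputs under $\Sigma'$. It lists them for all $r$ and $\Sigma'$, and Lemma 3 proves the claim.

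*Building the pattern.* We choose the set $M_r$ of parties muted in round $r$ inductively, with $M_0=\emptyset$ and
$$M_r\subseteq U_r:=M_{r-1}\cup(W_{r-1}\setminus W_r).$$
Muting can begin only in the round of a party's first exposure, and it never resumes. So every such choice gives a pattern. Let $h_r=|M_r|+|W_r|$. We show that
$$h_R\ge2\quad\Longrightarrow\quad \Delta(R)\ge n-|W_R|>0.\tag{3}$$

Suppose $i\in M_R$ was first exposed in round $r$. It is muted in all rounds after $r-1$, and it is not exposed in round $r-1$. Taking $\Sigma'=\Sigma$ shows that no other party outputs $y$. The same holds for $i\in W_R$, because it is not exposed in round $R$.

If there are two such parties, then nobody outputs $y$. The execution is therefore not the all-honest one, so somebody was muted and $W_R\ne[n]$. Each party outside $W_R$ gains at least 1, and all gains are nonnegative. Now (3) follows from (2).

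In every round that is not one of the $\rho$ claim rounds, we take $M_r=U_r$. This changes neither $h_r$ nor $\Delta(r)$. It remains to choose $M_r$ in the claim rounds.

*Part 1.* Suppose $n\ge2\cdot4^\rho$. Let $T_r=n-\Delta(r)$ be the total room. We maintain the invariant
$$T_r\ge h_r,\qquad\text{and}\qquad T_r>|W_r|\ \text{ unless }W_r=[n].\tag{4}$$
It holds for $r=0$. It is preserved in any round where no claim is lost, because $h_r$ and $|W_r|$ never grow, and $T_{r-1}=n$ if $W_{r-1}=[n]$.

In a claim round, write $h=h_{r-1}$ and $w=|W_r|$, so that $|U_r|=h-w$.

- If $w\ge h/4$, take $M_r=\emptyset$. Nothing is lost, and $h_r\ge h/4$.
- If $w<h/4$, let $M_r$ consist of the $\lfloor(h-w)/3\rfloor$ members of $U_r$ that claim the least in this round. By Lemma 6, they claim at most $T_{r-1}/3$ in total. Hence $T_r\ge2h/3$, while $\lfloor h/4\rfloor\le h_r\le w+(h-w)/3<h/2$. So (4) is preserved.

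In the end $h_R\ge\lfloor n/4^\rho\rfloor\ge2$. By (3), $T_R\le|W_R|<n$, which contradicts (4).

*Part 2.* Let $B=4C\rho^2$, and suppose $n\ge4\rho B^\rho$. In claim rounds, take $M_r=\emptyset$ until the first one with $|U_r|\ge n/(2\rho)$. From that claim round on, keep muted the $\lfloor|U_r|/B\rfloor$ members of $U_r$ that claim the least.

If there is no such round, then $\Delta(R)=0$ and fewer than $n/2$ parties are released. So $h_R\ge2$, which contradicts (3).

Otherwise $n-|W_R|\ge n/(2\rho)$ and $|M_R|\ge\lfloor n/(2\rho B^\rho)\rfloor\ge2$. By Lemma 6 and (2), each claim round loses at most $Cn/B$. Thus $\Delta(R)\le n/(4\rho)$, which again contradicts (3). ∎

### C. Financial Fairness Is Impossible

**Theorem 6.** *Let $n\ge13$. No protocol over $\mathcal F^*_{\sf CR}$ without burning is financially fair and computes $f_{\sf rec}$ with penalties, in the exact sense of $\mathcal F^*_f$, against $n-1$ corruptions. This holds for any capital and any polynomial number of rounds.*

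*Proof.* Suppose such a protocol exists, and take $C=1$. We use filters that interfere with a set $F$ of at most two parties. They may mute a member of $F$, hide its claims from everybody else, or hide from it the claims on its deposits. For these filters, $[n]\setminus F$ is coherent.

By Lemma 3, each party gains 0 or 1. By financial fairness, all parties outside $F$ gain the same amount. Hence (2) gives $\Delta(R)\le2$ or $\Delta(R)\ge n-2$.

List the lost claims in chronological order, breaking ties in a fixed way. The filter can be cut off after any one of them, by showing the later claims of that round to everybody and interfering no further. The result is a filter of the same kind. So no partial sum of the list lies strictly between 2 and $n-2$. In particular:

> (∗) If the total loss exceeds 2, then some lost claim has value at least $n-4$.

*Step 1: some party acquires a large room.* Apply Lemma 5 to the family of all singletons. It gives an execution $E=E(\{a\},r_0)$ in which the $n-1$ parties other than $P_a$ each gain 1. By (2) and (∗), it contains a claim of value at least $n-4>n/2$. By Lemma 6, some room exceeds $n/2$.

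Let $r$ be the first round of $E$ at whose end some party $P_j$ has room greater than $n/2$. By Lemma 6, every claim made in rounds up to $r$ has value at most $n/2$. From now on $F=\{a,j\}$, where possibly $a=j$.

*Step 2: this room is at most $n/2+2$.* Follow the filter of $E$ through round $r$, but also hide from $P_j$ the claims made on it in round $r$. Then stop interfering. Every lost claim has value at most $n/2<n-4$, so by (∗) the total loss is at most 2.

The claims made in round $r$ are the same as in $E$. So those on $P_j$ total at most 2, and in $E$ we have
$$n/2<u_j(r)\le n/2+2.$$

*Step 3: this room cannot be spent.* Follow the filter of $E$ through round $r$ unchanged. Afterwards, hide the claims of $P_j$ from everybody else, hide from $P_j$ the claims on it, and do nothing more.

After round $r$, the room of $P_j$ cannot grow. The other rooms total less than $n/2$ by (2), and this total cannot grow either. By Lemma 6, every claim has value at most $n/2+2$, which is less than $n-4$ because $n\ge13$. By (∗), the total loss is at most 2.

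On the other hand, $P_j$ has a nonnegative gain, so its final room is at most 1. It therefore claims more than $n/2-1>2$ after round $r$. All these claims are lost, which is a contradiction. ∎

## VII. Conclusions and Open Problems

### A. Lessons Learnt

Large deposits are inherent in general-purpose fairness with penalties over public contracts. Against $n-1$ corruptions, the total capital is quadratic in $n$, and making the protocol financially fair doubles it. Assuming more honest parties helps greatly, since a constant honest fraction brings each deposit down to $O(q)$.

The linear running time of the Ladder is avoidable. Its financial unfairness is not, as long as $n\ge13$, compensation is exact, and claim-or-refund is the only way to move coins. Both limits in §VI arise because an honest party cannot dispose of a surplus, and burning removes both.

### B. Open Problems

*Rounds and capital together.* Halving has optimal round complexity up to a constant, but its hub locks $O(n^2\log n)\,q$ coins. Can $O(\log n)$ rounds and $O(nq)$ capital per party be achieved together without burning?

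*The remaining gaps.* Mesh uses twice the optimal capital and quadratically many transactions, and we do not know whether either is necessary. Theorem 6 also leaves the cases $3\le n\le12$ open.

*Voluntary burning.* Definition 1 assumes that honest parties follow the protocol. A selfish party in Mesh would prefer to keep its surplus, although doing so costs the other parties nothing. It would be useful to have a version of financial fairness that accounts for this incentive.
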